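# One-over-two and one-over-three junctions: a complexity dichotomy for the train frequency of a branched metro line

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the discrete event model of a metro line with one junction to several junctions, each serving its branches in cyclic order. Travel and separation times are fixed, and train flows are balanced. We determine which junction degrees allow the exact asymptotic train frequency to be derived efficiently. If all degrees are powers of one integer, as with the one-over-two rule, the frequency is computable in polynomial time on every network, although the Max-plus system may have exponential dimension. For every other set of degrees, comparing the frequency with a given value is PSPACE-complete. This already holds on deadlock-free, tree-shaped lines whose segments are all identical. In particular, unless NP = PSPACE, lines mixing one-over-two and one-over-three junctions have no exact description by short, efficiently evaluable traffic phase formulas.

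## I. Introduction and literature review

A branched metro line is commonly operated by sending successive trains to its branches in turn. A branch may itself divide, and a junction may serve more than two branches. Each junction then adds its own period to the train dynamics.

Schanzenbächer, Farhi, Christoforou, Leurent and Gabriel [1] study one junction under the one-over-two rule, building on the model of [2]. They bring the branches and the central part to a common counter, and write the headway as the maximum of a few explicit ratios, which define the traffic phases. The thesis [3] develops this analysis, still for one junction. With several junctions, the common period can double at every division, and the Max-plus system becomes exponentially large.

We ask whether the exact frequency remains accessible, and whether the number two matters. We show that any balanced network of one-over-two junctions is tractable, and so is any balanced network of one-over-three junctions. Mixing the two makes the problem PSPACE-complete, even on a tree. The dividing line is multiplicative independence, the condition of Cobham's theorem on automata [13].

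Cyclic routing has been written in Max-plus algebra before [6], and Goverde [5] uses the Max-plus eigenvalue to test timetable stability. Our networks are a restricted kind of cyclo-static dataflow graph [7], for which the usual exact methods are exponential in the worst case. For the related weighted event graphs, the complexities of liveness and throughput were long listed as unknown. Best et al. [8] review these questions and address liveness on weighted rings. In that setting, arbitrary weights are part of the input. Our lower bound uses two fixed degrees, unit times, and the shape of a branched line.

Two ideas are borrowed. Replacing a repeated subgraph by a summary on its boundary comes from Lengauer and Wanke [9]; see [10] for hierarchical dataflow models. Splitting a long computation into rounds that share only a clock and a small memory comes from Cai and Furst [11]; see also Orlin [12] on periodic problems.

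We first recall the tools and set up the model, and then prove the two sides of the dichotomy.

## II. Review on Max-plus systems and complexity

Write $\oplus$ for the maximum and $\otimes$ for addition, and consider

$$x(r)=A_0\otimes x(r)\oplus A_1\otimes x(r-1). \tag{1}$$

Each finite entry $(A_l)_{ij}$ defines an arc from $j$ to $i$, with weight $(A_l)_{ij}$ and duration $l$. The *mean* of a cycle is its total weight divided by its total duration.

**Theorem 1** ([4, Theorem 3.28], [5, Theorem 1]). *Suppose that this graph is strongly connected and has no cycle of duration zero. Then, from any finite initial condition, every component of $x(r)/r$ converges to the maximum cycle mean.*

In dimension $N$, this value is computed in $O(N^3)$ operations: one eliminates the arcs of duration zero by longest paths and applies Karp's algorithm [14].

We also use the following facts.

- Deciding the truth of a quantified 3-CNF formula is PSPACE-complete, and nondeterministic polynomial space equals PSPACE [15].
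- Iterated addition, multiplication, and division with remainder of binary integers are computable in logarithmic space [16]. Logarithmic-space functions are closed under composition [15].

Integers $p,q\ge2$ are *multiplicatively independent* if $p^a\ne q^b$ for all integers $a,b\ge1$. Equivalently, their vectors of prime exponents are not proportional. A set containing no independent pair therefore consists of powers of a single integer.

## III. Train dynamics with several junctions

### A. The network

A network is a connected directed graph with node set $V$, whose $n$ arcs are called *segments*. Each segment holds at most one train. A node is of one of three kinds:

- an ordinary node, with one incoming and one outgoing segment;
- a *divergence* of degree $p\ge2$, with one incoming and $p$ outgoing segments;
- a *merge* of degree $p\ge2$, with $p$ incoming segments and one outgoing segment.

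At a divergence or a merge, the $p$ segments are ranked $0,\dots,p-1$, and departure number $k$ uses the one of rank $k\bmod p$. This is the *one-over-$p$ rule*. A segment that is alone on its side of a node has rank $0$.

For a segment $e$ from $u$ to $v$, we use the following notation.

| Symbol | Meaning |
|---|---|
| $t_e,\ s_e$ | minimum travel and separation times (nonnegative rationals) |
| $b_e\in\{0,1\}$ | number of trains on $e$ at time zero |
| $\alpha_e,\ a_e$ | number of segments leaving $u$, and rank of $e$ among them |
| $\beta_e,\ a'_e$ | number of segments entering $v$, and rank of $e$ among them |
| $(v,k)$ | the event "departure number $k$ from $v$" |
| $\mathrm{in}_e(i)=(u,\alpha_ei+a_e)$ | entry number $i$ into $e$ |
| $\mathrm{out}_e(i)=(v,\beta_ei+a'_e)$ | exit number $i$ from $e$ |

### B. The two constraints

As in [1], the event times $d$ obey a travel constraint and a separation constraint:

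$$d(\mathrm{out}_e(i+b_e))\ \ge\ d(\mathrm{in}_e(i))+t_e, \tag{2}$$

$$d(\mathrm{in}_e(i+1-b_e))\ \ge\ d(\mathrm{out}_e(i))+s_e, \tag{3}$$

for all $i\ge0$. Departures are numbered from zero, and each occurs at the earliest nonnegative time allowed.

The network is *live* if all departures take place. The headway at $v$ is then $h_v=\lim_k d(v,k)/k$, and the frequency is $1/h_v$. If the network is not live, we set $h_v=\infty$.

We consider *balanced* networks, that is, those on which flow conservation can hold. This means that there are positive integers $\rho_v,\rho_e$ with

$$\rho_u=\alpha_e\rho_e,\qquad \rho_v=\beta_e\rho_e\qquad\text{for every segment } e \text{ from } u \text{ to } v.$$

We take the smallest solution. It has polynomially many bits and is found by propagation along a spanning tree.

### C. Tree-shaped lines

A *track* is a nonempty chain of segments joined by ordinary nodes. A *branch* is defined recursively as one of the following:

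- a single track, called *terminal*;
- a track, followed by a junction, followed by another track.

A *junction* of degree $p$ consists of a divergence, $p$ parallel branches, and a merge that gives these branches the same ranks.

A *tree-shaped line* is a junction together with a central track from its merge back to its divergence. The line of [1] is the case of two terminal branches. We write $h_0$ for the headway on the central track.

A track nested inside junctions of degrees $f_1,\dots,f_j$ carries a fraction $1/(f_1\cdots f_j)$ of the central flow. Tree-shaped lines are therefore balanced, and the central value of $\rho$ is the least common multiple of these products.

*Remark.* We do not use the closed formula of [1], which needs a parity restriction. Take $s_e=0$ and a single train, initially on the central part. Let $T_0,T_1,T_2$ be the travel times of the three parts. The train visits both branches in turn, so $h_0=T_0+(T_1+T_2)/2$, whereas the free-flow term of [1] is $T_0+\max(T_1,T_2)$. This change of branch from one lap to the next plays a role in Section V-B.

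## IV. Max-plus algebra modeling

Let $\Gamma$ be the graph on $V\times\mathbb Z$ which has, for every segment $e$ and every $i\in\mathbb Z$, two arcs *of index $i$*:

- the travel arc $\mathrm{in}_e(i)\to\mathrm{out}_e(i+b_e)$, of weight $t_e$;
- the separation arc $\mathrm{out}_e(i)\to\mathrm{in}_e(i+1-b_e)$, of weight $s_e$.

A travel arc represents the passage of a train over $e$. A separation arc joins the end of a passage to the start of the next passage over $e$. Every event has exactly one incoming and one outgoing travel arc.

The shift $S(v,k)=(v,k+\rho_v)$ is an automorphism of $\Gamma$. Call $\lfloor k/\rho_v\rfloor$ the *period number* of $(v,k)$. Both $\mathrm{in}_e(i)$ and $\mathrm{out}_e(i)$ have period number $\lfloor i/\rho_e\rfloor$, so each arc raises the period number by $0$ or $1$. Collecting the event times of period $r$ in a vector $x(r)$ gives a system (1). Its dimension is $\sum_v\rho_v$ and its graph is $\Gamma/S$.

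Every node $v$ has a segment that is alone on its side. The arcs of that segment give a path from $(v,k)$ to $(v,k+1)$. Moreover, every segment gives arcs in both directions between events of its two ends. Hence $\Gamma/S$ is strongly connected.

The network is live exactly when $\Gamma$ is acyclic, or equivalently when $\Gamma/S$ has no cycle of duration zero. In that case Theorem 1 gives

$$h_v=\lambda/\rho_v,\qquad \lambda=\text{maximum cycle mean of }\Gamma/S. \tag{4}$$

Each cycle mean is a linear form in the times $t_e,s_e$. As in [1], a form attaining the maximum identifies the traffic phase.

## V. Derivation of the train frequency

### A. Junctions with a common base

**Theorem 2.** *Let $q\ge2$ be an integer. For a balanced network, write $\rho_e=R_eq^{\ell_e}$ with $q\nmid R_e$, and let $R=\max_eR_e$. In time polynomial in the input size, $q$ and $R$, one can decide whether the network is live. If it is, one can also compute all headways exactly, together with a linear form attaining the maximum in (4).*

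*If all degrees are powers of $q$, then $R=1$. If all degrees equal $2$, liveness and the headways are obtained in $O(n^4)$ arithmetic operations.*

*Proof.* Let $\bar p\le n$ be the largest of the numbers $\alpha_e,\beta_e$, and let $J=\max_e\ell_e$.

**Blocks.** For $j\ge0$ and $r\in\mathbb Z$, the block $\Gamma_{j,r}$ consists of the arcs of index $i$ of the segments $e$ such that

$$\ell_e\ge j,\qquad r\rho_e/q^j\le i<(r+1)\rho_e/q^j,$$

together with their endpoints. Three properties follow from the definition.

- The translation $(v,k)\mapsto(v,k+r\rho_v/q^j)$ maps $\Gamma_{j,0}$ isomorphically onto $\Gamma_{j,r}$.
- The block $\Gamma_{j,0}$ is the arc-disjoint union of $\Gamma_{j+1,0},\dots,\Gamma_{j+1,q-1}$ and at most $2Rn$ additional arcs, which come from the segments with $\ell_e=j$.
- The blocks $\Gamma_{J+1,r}$ are empty, and the blocks $\Gamma_{0,r}=S^r\Gamma_{0,0}$ partition the arcs of $\Gamma$.

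**Ports.** Call a vertex $(v,k)$ of $\Gamma_{j,0}$ *interior* if every segment at $v$ has $\ell_e\ge j$, and $\bar p\le k<\rho_v/q^j$. The other vertices are *ports*. Both notions are carried to $\Gamma_{j,r}$ by translation.

The arcs of $e$ meeting $\mathrm{in}_e(i)$ or $\mathrm{out}_e(i)$ have index $i$ or $i-1$. At an interior vertex of $\Gamma_{j,0}$ we have $1\le i<\rho_e/q^j$. Thus all arcs of $\Gamma$ at an interior vertex belong to its block. Also, an interior vertex of $\Gamma_{j+1,r}$ with $0\le r<q$ is interior in $\Gamma_{j,0}$.

Every vertex of $\Gamma_{j,0}$ satisfies $0\le k<\rho_v/q^j+\bar p$. If all segments at $v$ have $\ell_e\ge j$, then $v$ contributes at most $2\bar p$ ports. Otherwise $\rho_v\le\bar pRq^{j-1}$, and $v$ contributes at most $\bar pR+\bar p$ vertices altogether. Since $|V|\le n$, a block has at most $2\bar pRn$ ports.

**Recursion.** The *summary* of an acyclic block is the following graph on its ports. It has an arc from $x$ to $y$ whenever the block contains a nonempty path from $x$ to $y$. The weight of this arc is the largest weight of such a path.

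Suppose that $\Gamma_{j+1,0}$ is acyclic and that its summary is known. Form a graph $G_j$ from $q$ translates of this summary and the additional arcs. It has $O(q\bar pRn)$ vertices, which include all ports of $\Gamma_{j,0}$.

A walk can enter or leave a sub-block only at a port. Hence every cycle of $\Gamma_{j,0}$, and every path between its ports, splits into additional arcs and port-to-port paths in sub-blocks. Conversely, each arc of $G_j$ expands to a path of the same weight.

It follows that $\Gamma_{j,0}$ has a cycle exactly when $G_j$ has one, and the network is then not live. Otherwise, longest paths in $G_j$ give the summary of $\Gamma_{j,0}$. We carry this out for $j=J,J-1,\dots,0$.

**Closing the period.** Replace every block $\Gamma_{0,r}$ by its summary and take the quotient by $S$. The resulting graph $G$ has at most $2\bar pRn$ vertices. Its arcs have duration $0$ or $1$, because the vertices of $\Gamma_{0,0}$ have period number $0$ or $1$.

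A cycle of $\Gamma/S$ lifts to a cycle or to an infinite periodic path of $\Gamma$. Neither can stay in one finite acyclic block. Cutting the lift where it changes block gives a closed walk of $G$ with the same duration and at least the same weight. Conversely, a cycle of $G$ expands to a closed walk of $\Gamma/S$ with the same duration and weight.

So the network is live exactly when $G$ has no cycle of duration zero, and $\lambda$ is then the maximum cycle mean of $G$. To obtain the linear form, store with each summary arc the number of occurrences of each $t_e$ and $s_e$ on a path realizing it.

**Cost.** The number $J$ is polynomially bounded. A path in an acyclic block has at most $2\sum_e\rho_e$ arcs, so all numbers have polynomially many bits. Each stage takes a number of operations cubic in $q\bar pRn$.

If all degrees are powers of $q$, all ratios $\rho_e/\rho_{e'}$ are integer powers of $q$. Minimality then gives $R=1$. If all degrees equal $2$, we have $q=2$, $\bar p\le2$ and $J<n$, which gives $O(n^4)$ operations. ∎

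### B. Junctions with two independent degrees

**Theorem 3.** *Fix multiplicatively independent integers $p,q\ge2$. Given a tree-shaped line and a rational $\theta$, deciding whether $h_0\ge\theta$ is PSPACE-hard. This holds even if the line is live, all its junctions have degree $p$ or $q$, and $t_e=s_e=1$ on every segment.*

The proof goes through an arithmetic problem. A *rule* is a triple $(r,M,c)$, where $M=p^aq^b$ and $c\ge1$ is written in unary. It applies to the integers $z\equiv r\pmod M$ and replaces $z$ by $z+c$. A *residue system* is a nonempty finite list of rules. A *run* is a sequence of rule applications, starting from any integer.

Theorem 3 follows from the next two lemmas.

**Lemma 1.** *For fixed multiplicatively independent $p,q$, it is PSPACE-hard to decide whether a residue system has an infinite run.*

*Proof.* Let $\Phi$ be a quantified 3-CNF formula with $\nu$ variables and quantifier-free part $\varphi$. By adding unused variables, we may assume that $\nu$ is at least the number of clauses and exceeds a sufficiently large constant.

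**Step 1: evaluating $\Phi$ with a clock and a small memory.** Consider the complete binary tree of assignments, with leaves $y=0,\dots,2^\nu-1$ from left to right. For $y\ge0$ and $\omega\in\{0,\dots,\nu\}$, define $F_y(\omega)$ as follows.

- If $y\ge2^\nu$ or $2^\omega\nmid y$, return $\omega$.
- Otherwise, compute $\varphi(y)$ and climb from leaf $y$. Continue while the current vertex is a right child, or while the value $\varphi(y)$ decides its parent (true under $\exists$, false under $\forall$).
- If the climb stops at a left child of height $j$, return $j$. If it reaches the root, return $\nu$ when $\varphi(y)$ is true, and *halt* when it is false.

Apply $F_0,F_1,\dots$ in turn, starting from any memory $\omega$. Leaf $0$ is always evaluated. After a climb stops at a left child of height $j$, the next multiple of $2^j$ is the first leaf of its right sibling. A right child is thus entered only when its left sibling has not decided the parent, and every vertex on a climb has value $\varphi(y)$.

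This is the usual left-to-right evaluation of $\Phi$. It halts if and only if $\Phi$ is false.

**Step 2: a clock made of the two bases.** Let $v_\pi$ denote the exponent of the prime $\pi$. Some prime satisfies

$$v_\pi(q)/\log q>v_\pi(p)/\log p .$$

Indeed, both sides, multiplied by $\log\pi$, sum to $1$ over all primes, and by independence they are not always equal.

Choose positive integers $a_0,b_0$ with

$$\frac{\log q}{\log p}<\frac{a_0}{b_0}<\frac{v_\pi(q)}{v_\pi(p)},$$

where the right side may be infinite. After multiplying both by a common integer, we also have $p^{a_0}\ge2q^{b_0}$. Put

$$A=p^{a_0\nu},\qquad B=q^{b_0\nu},\qquad C=\gcd(A,B),\qquad N=B/C.$$

Then

$$A\ge2^\nu B,\qquad N\ge\pi^\nu\ge2^\nu. \tag{5}$$

For $X\in\mathbb Z$, let $\xi(X)=(-XA)\bmod B$. Since $A/C$ is prime to $N$, there is $w\in[0,N)$ with $wA/C\equiv-1\pmod N$. Hence

$$X\equiv w\,\xi(X)/C\pmod N. \tag{6}$$

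By (6) and Section II, $F_{X\bmod N}(\omega)$ is computable in logarithmic space from $\Phi$, $\omega$, the base-$q$ digits of $\xi(X)$, and the precomputed numbers $w,C,N,q,q^2,\dots,B$.

Give this computation a step counter and fix all its inputs except the digits. Its configurations then form an acyclic branching program $\Pi_\omega$, constructible in polynomial time. Each query vertex asks for one digit and has $q$ outgoing edges. Each sink gives a new memory or the instruction to halt.

The program has size polynomial in $\nu$. Since $\nu$ is large, we may number its query vertices in topological order with integers $1\le u<2^\nu$.

**Step 3: reading the clock while moving forward.** We build a deterministic automaton with polynomially many states which moves along $\mathbb Z$ by unit steps. It can test congruences of its position $x$ modulo powers of $p$ or of $q$.

Round $X$ starts at $x=XA$ with a memory $\omega$. The automaton takes one step and then follows $\Pi_\omega$. At a query vertex $u$ asking for the digit of $q^j$, it proceeds as follows.

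1. It advances, if necessary, until $x\equiv uB\pmod A$, and sets $\eta=0$.
2. If $x\equiv uB+(\eta+1)q^j\pmod A$, it increases $\eta$, halting if $\eta$ reaches $q$.
3. It tests whether $x\equiv0\pmod{q^{j+1}}$, and then takes one step. If the test succeeded, it follows edge $\eta$ of the program. Otherwise it returns to item 2.

At a sink, it halts if so instructed. Otherwise it stores the new memory, advances until $x\equiv0\pmod A$, and starts a new round.

Suppose that vertex $u$ is reached at a position in $(XA,XA+uB]$, as is the case for the first query. Item 1 ends at $XA+uB$. The test of item 3 first succeeds after $\xi(X)\bmod q^{j+1}$ further steps. At that moment

$$\eta=\big\lfloor(\xi(X)\bmod q^{j+1})/q^j\big\rfloor,$$

which is the requested digit. The query ends at a position at most $XA+(u+1)B$, so the same supposition holds for the next query. By (5), this position is at most $(X+1)A$. Round $X$ therefore applies $F_{X\bmod N}$ and, unless it halts, is followed by round $X+1$.

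From an arbitrary state and position, every waiting loop ends, and the query numbers increase until a sink is reached. So the automaton either halts or eventually starts a round at a multiple of $A$. An infinite computation then contains $N$ consecutive rounds beginning with $X\equiv0\pmod N$, and Step 1 shows that $\Phi$ is true. Conversely, if $\Phi$ is true, the computation starting with round $0$ never halts.

**Step 4: the rules.** The automaton makes at most three tests at each position. Record in the state how many have already been made, and number the states in increasing order of this count. Each non-halting state $\sigma$ then makes a single test. Each answer leads either to $(x+1,\sigma')$, or to $(x,\sigma')$ with $\sigma'>\sigma$.

Add halting states so that the states are $0,\dots,K-1$, with $K$ a power of $p$. Encode $(x,\sigma)$ by $z=Kx+\sigma$.

The complement of a class modulo $p^a$ is a union of $a(p-1)$ classes modulo powers of $p$, according to the lowest digit that differs. The same holds for $q$. Each answer to a test is thus a union of polynomially many classes $r\bmod M$. For each such class, introduce the rule

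$$(Kr+\sigma,\ KM,\ \sigma'-\sigma+\epsilon K),$$

where $\epsilon=1$ if the automaton moves and $\epsilon=0$ otherwise. The increment lies between $1$ and $2K$. The runs of this system are exactly the computations of the automaton. ∎

**Lemma 2.** *From a residue system one can construct, in polynomial time, a rational $\theta$ and a live tree-shaped line with degrees in $\{p,q\}$ and $t_e=s_e=1$, such that $h_0\le\theta$. Equality holds if and only if the system has an infinite run.*

*Proof.* We give each rule its own branch, and construct a timetable in which trains cross the central track in platoons. The integer $z$ will be the platoon number. A train will have no time margin exactly when the rule of its branch applies to $z$.

**Step 1: normal form.** Replace each rule $(r,M,c)$ by $(pr,pM,pc-1)$, and add the *closing rule* $(p-1,p,1)$. Runs now alternate between modified rules and the closing rule. A modified rule followed by the closing rule sends $py$ to $p(y+c)$, so the existence of an infinite run is unchanged.

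Repeat a modified rule until there are $P=p^g$ rules, with $g\ge1$. Denote them by $(r_i,M_i,c_i)$ for $0\le i<P$, with the closing rule last. Each $M_i$ is a nonempty product of factors equal to $p$ or $q$. Let $L$ be the largest number of factors, and put

$$H=2(P+g+L),\qquad \theta=H/P,\qquad T(Pz+i)=Hz+2i\quad(0\le i<P).$$

For $k=Pz+i$, define

$$k^+=P(z+c_i)+\big((i+1)\bmod P\big),\qquad Y_i=T(k^+)-T(k)-(2g-1).$$

The integer $Y_i$ does not depend on $z$, and $Y_i\ge Hc_i-2P-2g+3$.

**Step 2: the line.** The central track is a single occupied segment, ending at a divergence $o$. From $o$, the line divides through $g$ complete levels of junctions of degree $p$. The tracks between consecutive levels are single empty segments.

This leaves $P$ *main branches*, which we number so that departure $Pz+i$ from $o$ becomes entry $z$ into main branch $i$. The merges use the same ranks. Exit $z$ from main branch $i$ therefore becomes entry $Pz+i$ into the central segment.

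Write $M_i=f_1\cdots f_l$ with $f_j\in\{p,q\}$. Main branch $i$ contains a junction of degree $f_1$. Its sub-branch receiving the entries $z\equiv r_i\pmod{f_1}$ contains a junction of degree $f_2$, and so on down to $f_l$. All other sub-branches, and all those of the last junction, are terminal. One terminal track receives exactly the entries $z\equiv r_i\pmod{M_i}$. We call the other terminal tracks *short*.

Set $m_i=c_i$ for $i<P-1$, and $m_{P-1}=0$. The last track of main branch $i$ has $m_i+1$ segments and carries $m_i$ trains. The rest of the branch is empty, and its other non-terminal tracks have one segment each.

Choose the lengths of the terminal tracks so that a route through main branch $i$ has $Y_i-1$ segments if it uses a short track, and $Y_i$ segments otherwise. This is possible because a route has at most $2L+m_i$ non-terminal segments, and

$$Y_i-1-2L-m_i\ \ge\ (H-1)c_i-H+2\ \ge\ 1.$$

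The line has polynomial size.

**Step 3: a timetable.** Let *lap $k$* be the path of travel arcs from $(o,k)$ to the next event at $o$. Every event not at $o$ lies on exactly one lap.

An initially empty branch sends entry number $z$ to exit number $z$, by induction on its structure. Main branch $i$ therefore sends entry $z$ to exit $z+m_i$. The train on the central segment adds one more to the index. Lap $k=Pz+i$ thus ends at departure $P(z+m_i)+i+1=k^+$ from $o$.

Set $\tau(o,k)=T(k)$. Along each lap, let $\tau$ increase by $1$ on every segment, except on the first segment of a short track, where it increases by $2$. A lap has $2g-1$ segments outside its main branch, so the total increase is $Y_i+2g-1=T(k^+)-T(k)$. Hence $\tau$ is well defined on $\Gamma$.

Call an arc *tight* if $\tau$ increases by exactly $1$ along it. By construction, all travel arcs of lap $Pz+i$ are tight if and only if rule $i$ applies to $z$. We now check the separation arcs.

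- *Inside a main branch.* The passages over a given segment occur in increasing order of $z$, and start at time $Hz$ plus a constant. To see this, count time from the start of the lap on outbound and terminal tracks, and from its end on inbound tracks. Each passage lasts at most $2$, so $\tau$ increases by at least $H-2>1$ along a separation arc.
- *Between the first $g$ levels.* Passages start at $T(k)$ plus a constant on outbound segments, and at $T(k^+)$ plus a constant on inbound ones. Between consecutive passages, the relevant index increases by at least $p$, so $T$ increases by at least $4$. Hence $\tau$ increases by at least $3$ along a separation arc.
- *On the central segment.* The separation arc from $(o,k)$ leads to the start of the passage ending at $(o,k+1)$. The increase is $T(k+1)-T(k)-1$. It equals $1$ if $k\not\equiv P-1\pmod P$, and $H-2P+1>1$ otherwise.

**Step 4: the headway.** The function $\tau$ increases by at least $1$ along every arc. So $\Gamma$ is acyclic and the line is live.

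The integer $P$ divides $\rho_o$, and $S$ maps laps to laps over the same segments. Thus $\tau(Sx)=\tau(x)+\theta\rho_o$. All arcs have weight $1$, so every cycle of $\Gamma/S$ has mean at most $\theta\rho_o$, with equality exactly when all its arcs are tight. By (4), $h_0\le\theta$. Since $\Gamma/S$ is finite, equality holds exactly when $\Gamma$ has an infinite tight path.

By Step 3, such a path visits $o$ infinitely often. Write $[z,i]$ for the event $(o,Pz+i)$. The possible moves between successive visits are exactly

$$[z,i]\to[z,i+1]\qquad\text{if } i<P-1,$$

$$[z,i]\to[z+c_i,\ (i+1)\bmod P]\qquad\text{if rule } i \text{ applies to } z.$$

At most $P-1$ moves of the first kind occur in a row. An infinite tight path therefore gives an infinite run.

Conversely, an infinite run alternates between rules $i<P-1$ and the closing rule. Each such pair of steps is realized by the tight path

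$$[z,0]\to\cdots\to[z,i]\to[z+c_i,i+1]\to\cdots\to[z+c_i,P-1]\to[z+c_i+1,0].$$

These paths concatenate to an infinite tight path. ∎

The comparison in Lemma 2 has an operational meaning. The timetable $\tau$ is feasible and has period $\theta\rho_o$. The inequality $h_0<\theta$ says that the Max-plus eigenvalue is smaller than this period, which is the stability criterion of [5]. When it fails, a delay can travel forever along a tight path.

### C. The dichotomy and the traffic phases

**Corollary 1.** *Fix a set $\mathcal D$ of integers at least $2$, and consider the problem of deciding whether $h_v\ge\theta$ on balanced networks with degrees in $\mathcal D$.*

- *If $\mathcal D$ consists of powers of one integer, the problem is solvable in polynomial time.*
- *Otherwise it is PSPACE-complete, and remains so on live tree-shaped lines with $t_e=s_e=1$.*

*Proof.* Theorems 2 and 3 give everything except membership in PSPACE. We have $h_v\ge\theta$ exactly when some elementary cycle of $\Gamma/S$ has weight at least $\theta\rho_v$ times its duration. This includes the case of a network that is not live. Such a cycle has at most $\sum_u\rho_u$ arcs. It can be guessed one arc at a time, storing only its first and current vertices, its length, its weight and its duration. This takes polynomial space. ∎

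For example, the sets $\{2,4,8\}$ and $\{6\}$ are tractable, while $\{2,3\}$ and $\{2,6\}$ are PSPACE-complete.

The next corollary rules out a general list of traffic phases in the style of [1], even an exponentially long one.

**Corollary 2.** *Suppose that, on all live tree-shaped lines with degrees $2$ and $3$ and unit times, $h_0=\max_\zeta\Psi(\text{line},\zeta)$, where $\zeta$ ranges over words of polynomial length and $\Psi$ is a rational-valued function computable in polynomial time. Then NP = PSPACE.*

*Proof.* A word $\zeta$ with $\Psi(\text{line},\zeta)\ge\theta$ would certify $h_0\ge\theta$ on the lines produced by the reduction of Theorem 3. ∎

Finally, we can measure the cost of adding one-over-three junctions to a one-over-two line.

**Corollary 3.** *Consider tree-shaped lines with degrees $2$ and $3$, on which every route from the central track to a terminal track meets at most $\kappa$ divergences of degree $3$. Their headway is computable in time $2^{O(\kappa)}$ times a polynomial in the input size. Under the Exponential Time Hypothesis, the factor $2^{O(\kappa)}$ cannot be replaced by $2^{o(\kappa)}$.*

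*Proof.* For the upper bound, apply Theorem 2 with $q=2$ and $R\le3^\kappa$.

For the lower bound, apply Lemmas 1 and 2 with $p=2$, $q=3$, $a_0=3$ and $b_0=1$. Every modulus has at most $\nu$ factors equal to $3$, and the first $g$ levels have degree $2$. So we may take $\kappa=\nu$. For a 3-SAT instance, $\nu$ is linear in the number of variables plus clauses. The hypothesis excludes algorithms subexponential in that number [17]. ∎

## VI. Conclusion and future work

Exact computation of the train frequency extends from the line of [1] to all balanced networks whose junction degrees are powers of one integer. Unless P = PSPACE, it extends efficiently to no other set of degrees, even on tree-shaped lines with identical segments. With one base, the events of a period are built from a few repeated blocks. With two independent bases, their relative position acts as a clock that can drive any polynomial-space computation.

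The lower bound concerns the exact frequency. The lines constructed contain very rarely served branches, and we make no claim about the hardness of approximation.

Throughout, the initial positions of the trains were given. A natural next question is the cost of finding the best distribution of a fleet over a tree of one-over-two junctions, which generalizes the choice of $\Delta m$ in [1].
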